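# A short proof of Mordukhovich stationarity for programs with a strongly regular polyhedral equilibrium constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider smooth optimization problems constrained by a strongly regular variational inequality over a convex polyhedron, with a closed set of controls and no state constraints. We give a short, self-contained proof of the stationarity conditions of Outrata and Červinka for these problems. The multipliers come from a quadratic penalty, and a single Newton step shows that they stay bounded. The proof uses no implicit function theorem and no calculus of limiting normal cones or coderivatives.

**Keywords:** mathematical program with equilibrium constraints, strong regularity, M-stationarity, quadratic penalty, Newton step.

## 1. Introduction

We study the mathematical program with equilibrium constraints (MPEC)

$$
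\begin{aligned}
&\text{minimize } f(x,y)\\
&\text{subject to}\\
&\qquad 0\in F(x,y)+N_\Gamma(y)\\
&\qquad x\in\omega,
\end{aligned}
\tag{1}
$$

with control $x\in\mathbb R^n$ and state $y\in\mathbb R^m$. Throughout, $f[\mathbb R^n\times\mathbb R^m\to\mathbb R]$ and $F[\mathbb R^n\times\mathbb R^m\to\mathbb R^m]$ are continuously differentiable, $\omega$ is closed, and $\Gamma$ is closed and convex.

Optimality conditions for (1) in terms of limiting normals go back to Ye and Ye (1997), Outrata (2000) and Ye (2000). For a polyhedral $\Gamma$ and under the strong regularity of Robinson (1980), Outrata and Červinka (2009), Theorem 3, obtained such conditions in terms of the critical cone. Their proof constructs the Lipschitz solution map of the variational inequality and uses its directional derivative to form a linearized MPEC. It then verifies strong regularity and a dual constraint qualification for that MPEC, and applies the multiplier rule of Outrata (2000), which rests on Mordukhovich's calculus.

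The shortest alternative that we can assemble from the literature starts with a quadratic penalty. This device is due to McShane (1973) for nonlinear programs and to Mordukhovich (1976) for nonsmooth constraints. The version closest to ours is Mehlitz (2020), Theorem 3.2 and Lemma 3.4. It yields either the desired multipliers or a nonzero abnormal one. One must then compute the coderivative of the constraint mapping and deduce from strong regularity that no abnormal multiplier exists, see Outrata (2000), Proposition 3.2, and Ye (2000). Harder (2021) has an elementary proof of M-stationarity for complementarity constraints. It assumes a Guignard-type qualification and does not cover an arbitrary closed set $\omega$.

The aim of this paper is to prove the theorem of Outrata and Červinka without these intermediate results. We keep the penalty and rely on one observation. From a minimizer of the penalized problem, a Newton step halves the residual $r$ and changes $f$ by only $O(\|r\|)$. Since no step can improve on a minimizer, the penalty parameter times $\|r\|$ is bounded, and this product is the norm of the approximate multiplier. We never have to solve the nonlinear variational inequality or consider abnormal multipliers.

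The ingredients are classical. The step is that of Josephy (1979), with a frozen Jacobian. Replacing an iteration by one step from a minimizer is a familiar idea in regularity theory, see Ioffe (2015). Under an error bound, penalized problems are commonly estimated by comparison with a nearby feasible point, as in Gfrerer (2019), Lemma 8; see also Kanzow and Krüger (2026) on error bounds and bounded multipliers. Our contribution is the short argument that results when the comparison point is the Newton iterate, so that no error bound has to be proved.

The whole proof is in Section 2. Section 3, which it does not need, recovers two supplements found in the source paper: a smaller normal cone for the controls, and a variant for certain nonpolyhedral sets $\Gamma$.

Norms are Euclidean, $T_\Omega$ is the contingent cone, and $\operatorname{cone}E$ is the set of nonnegative combinations of elements of $E$, with $\operatorname{cone}\emptyset=\{0\}$. For $\bar x\in\Omega$, the *Fréchet normal cone* $\widehat N_\Omega(\bar x)$ consists of all $x^*$ with $\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in\Omega$. The *limiting normal cone* $N_\Omega(\bar x)$ consists of all limits of vectors $x_k^*\in\widehat N_\Omega(x_k)$ with $x_k\in\Omega$, $x_k\to\bar x$. Both cones are empty outside $\Omega$, and for convex $\Omega$ both equal the normal cone of convex analysis. It is immediate from the definition that, for a differentiable function $\varphi$,

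$$
\bar x\text{ is a local minimizer of }\varphi\text{ on }\Omega
\quad\Longrightarrow\quad
-\nabla\varphi(\bar x)\in\widehat N_\Omega(\bar x).
\tag{2}
$$

## 2. Derivation of the optimality conditions

Fix a feasible pair $(\hat x,\hat y)$ of (1) and put

$$
\hat z:=-F(\hat x,\hat y),\quad A:=\nabla_xF(\hat x,\hat y),\quad B:=\nabla_yF(\hat x,\hat y),\quad K:=T_\Gamma(\hat y)\cap\hat z^{\perp}.
$$

Thus $\hat z\in N_\Gamma(\hat y)$, and $K$ is the *critical cone*. The *strong regularity condition* (SRC) holds at $(\hat x,\hat y)$ if there are neighborhoods $\mathcal U$ of $0$ and $\mathcal V$ of $\hat y$ such that

$$
\sigma(p):=\{y\in\mathcal V\mid p\in-\hat z+B(y-\hat y)+N_\Gamma(y)\}
\tag{3}
$$

is single-valued and Lipschitz on $\mathcal U$. We denote its Lipschitz constant by $L$.

Polyhedrality enters only through the reduction lemma of Robinson (1984), see also Dontchev and Rockafellar (1996). We include a proof.

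**LEMMA 1** *If $\Gamma$ is a convex polyhedron, then for all $(v,w)$ near $(0,0)$*

$$
\hat z+w\in N_\Gamma(\hat y+v)\iff w\in N_K(v).
$$

*Proof.* Near the origin, $\Gamma-\hat y$ coincides with the polyhedral cone $T:=T_\Gamma(\hat y)$. Hence $N_\Gamma(\hat y+v)=N_T(v)$ for small $v$. Write $T=\operatorname{cone}E$ with $E$ finite. The relation $z\in N_T(v)$ says that $v$ maximizes $\langle z,\cdot\rangle$ over $T$, that is,

$$
\langle z,e\rangle\le0\ \text{ for all }e\in E,\qquad v\in\operatorname{cone}\{e\in E\mid\langle z,e\rangle=0\}.
\tag{4}
$$

Since $\hat z\in N_T(0)$, we have $K=\operatorname{cone}E_0$ with $E_0:=\{e\in E\mid\langle\hat z,e\rangle=0\}$. For small $w$, the number $\langle\hat z+w,e\rangle$ is negative on $E\setminus E_0$ and equals $\langle w,e\rangle$ on $E_0$. So (4) for $(E,\hat z+w)$ is the same condition as (4) for $(E_0,w)$, and the latter means $w\in N_K(v)$. ∎

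**THEOREM 1** (Outrata and Červinka, 2009, Theorem 3) *Let $(\hat x,\hat y)$ be a local solution of (1). Assume that*

*(i) $f$ and $F$ are continuously differentiable and $\omega$ is closed,*

*(ii) $\Gamma$ is a convex polyhedron, and*

*(iii) SRC holds at $(\hat x,\hat y)$.*

*Then there exists $(\hat u,\hat b)\in N_{\operatorname{Gph}N_K}(0,0)$ such that*

$$
\begin{aligned}
0&\in\nabla_xf(\hat x,\hat y)-A^\top\hat b+N_\omega(\hat x),\\
0&=\nabla_yf(\hat x,\hat y)+\hat u-B^\top\hat b.
\end{aligned}
\tag{5}
$$

*Proof.* **Step 1: penalization.** Adding $\|x-\hat x\|^2+\|y-\hat y\|^2$ to $f$ does not change (5), so we may assume that the local solution is strict. Let $C$ be the intersection of $\omega\times\operatorname{Gph}N_\Gamma$ with a closed ball centered at $(\hat x,\hat y,\hat z)$. Then $C$ is compact, and if the ball is small, its center is the only point of $C$ with

$$
F(x,y)+z=0,\qquad f(x,y)\le f(\hat x,\hat y).
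\tag{6}
$$

For $k\in\mathbb N$, let $(x_k,y_k,z_k)$ minimize

$$
P_k(x,y,z):=f(x,y)+\tfrac k2\|F(x,y)+z\|^2
$$

over $C$, and put $r_k:=F(x_k,y_k)+z_k$. Comparison with the center gives

$$
f(x_k,y_k)+\tfrac k2\|r_k\|^2\le f(\hat x,\hat y).
$$

As $f$ is bounded on $C$, it follows that $r_k\to0$ and that every cluster point of the minimizers satisfies (6). Hence $(x_k,y_k,z_k)\to(\hat x,\hat y,\hat z)$. From now on $k$ is large.

**Step 2: one Newton step.** Put $p_k:=z_k-\hat z+B(y_k-\hat y)$. Then $p_k\to0$, and $y_k=\sigma(p_k)$ because $z_k\in N_\Gamma(y_k)$. Define

$$
y_k':=\sigma(p_k-r_k),\qquad z_k':=z_k-r_k-B(y_k'-y_k).
$$

By (3), $z_k'\in N_\Gamma(y_k')$ and $\|y_k'-y_k\|\le L\|r_k\|$. Thus $(x_k,y_k',z_k')$ also tends to the center, and it belongs to $C$. Its residual is

$$
F(x_k,y_k')+z_k'=F(x_k,y_k')-F(x_k,y_k)-B(y_k'-y_k).
$$

By the mean value inequality and the continuity of $\nabla_yF$, this is $o(\|y_k'-y_k\|)$, so its norm is at most $\frac12\|r_k\|$. Let $\ell$ be a Lipschitz constant of $f$ on the ball. The inequality $P_k(x_k,y_k,z_k)\le P_k(x_k,y_k',z_k')$ now gives

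$$
\tfrac k2\|r_k\|^2-\tfrac k8\|r_k\|^2\le f(x_k,y_k')-f(x_k,y_k)\le\ell L\|r_k\|.
\tag{7}
$$

Hence $b_k:=-kr_k$ satisfies $\|b_k\|\le\frac83\ell L$. Along a subsequence, $b_k\to\hat b$.

**Step 3: the limit.** The point $(x_k,y_k,z_k)$ is interior to the ball. Apply (2) to $P_k$, first in $x$ and then in $(y,z)$. With all derivatives taken at $(x_k,y_k)$, we obtain

$$
\begin{aligned}
-\nabla_xf+(\nabla_xF)^\top b_k&\in\widehat N_\omega(x_k),\\
\big(-\nabla_yf+(\nabla_yF)^\top b_k,\ b_k\big)&\in\widehat N_{\operatorname{Gph}N_\Gamma}(y_k,z_k)=\widehat N_{\operatorname{Gph}N_K}(y_k-\hat y,\,z_k-\hat z),
\end{aligned}
$$

where the equality is Lemma 1. Pass to the limit along the subsequence. By the definition of the limiting normal cone, we get the assertion with $\hat u:=-\nabla_yf(\hat x,\hat y)+B^\top\hat b$. ∎

**REMARK 1** *Without Lemma 1, the same proof works for every closed convex $\Gamma$ under (i) and (iii). It then gives (5) with $(\hat u,\hat b)\in N_{\operatorname{Gph}N_\Gamma}(\hat y,\hat z)$, which is the usual M-stationarity condition. For a polyhedral $\Gamma$, Lemma 1 shows that this cone equals $N_{\operatorname{Gph}N_K}(0,0)$.*

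## 3. Exact penalization and the linearized problem

The proof of Outrata and Červinka actually gives (5) with $N_{T_\omega(\hat x)}(0)$ in place of $N_\omega(\hat x)$. The former cone is contained in the latter by Rockafellar and Wets (1998), Proposition 6.27(a). They also discuss a class of nonpolyhedral sets $\Gamma$. To recover both supplements, we first remove the square from the penalty.

**PROPOSITION 1** *Under the assumptions of Theorem 1, there is $R>0$ such that $(\hat x,\hat y,\hat z)$ is a local minimizer of*

$$
f(x,y)+\|x-\hat x\|^2+\|y-\hat y\|^2+R\|F(x,y)+z\|
$$

*over $\omega\times\operatorname{Gph}N_\Gamma$.*

*Proof.* Repeat Steps 1 and 2 with the penalty term $k\|F(x,y)+z\|$. Inequality (7) becomes $\frac k2\|r_k\|\le\ell L\|r_k\|$, so $r_k=0$ for large $k$. The minimizer then satisfies (6) and is therefore the center. ∎

**PROPOSITION 2** *Let $(\hat x,\hat y)$ be a local solution of (1), and let $Z$ be an $m\times m$ matrix. Suppose that one of the following holds.*

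*(a) The assumptions of Theorem 1 are satisfied and $Z=B$.*

*(b) The cone $K$ is polyhedral, and for each $h\in\mathbb R^m$ the relation $0\in h+Zv+N_K(v)$ has a unique solution $v=g(h)$. Moreover, near $\hat x$ there is a Lipschitz function $s$ with $s(\hat x)=\hat y$ and $0\in F(x,s(x))+N_\Gamma(s(x))$, whose directional derivatives are $s'(\hat x;d)=g(Ad)$ for all $d$.*

*Then there exists $(\hat u,\hat b)\in N_{\operatorname{Gph}N_K}(0,0)$ such that*

$$
\begin{aligned}
0&\in\nabla_xf(\hat x,\hat y)-A^\top\hat b+N_{T_\omega(\hat x)}(0),\\
0&=\nabla_yf(\hat x,\hat y)+\hat u-Z^\top\hat b.
\end{aligned}
\tag{8}
$$

*Proof.* Following Outrata and Červinka, consider the linearized MPEC

$$
\begin{aligned}
&\text{minimize }\langle\nabla_xf(\hat x,\hat y),d\rangle+\langle\nabla_yf(\hat x,\hat y),v\rangle\\
&\text{subject to}\\
&\qquad0\in Ad+Zv+N_K(v)\\
&\qquad d\in T_\omega(\hat x).
\end{aligned}
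\tag{9}
$$

Its critical cone at $(0,0)$ is $K$. If $(0,0)$ solves (9) and SRC holds there, then Theorem 1 applied to (9) gives (8). To check these two facts, let $(d,v)$ be feasible in (9). Choose $t_j\downarrow0$ and $d_j\to d$ with $\hat x+t_jd_j\in\omega$.

(a) Put $w:=-Ad-Bv\in N_K(v)$. By Lemma 1, the points $(\hat x+t_jd_j,\hat y+t_jv,\hat z+t_jw)$ lie in $\omega\times\operatorname{Gph}N_\Gamma$ for large $j$. Their residuals are $o(t_j)$. Inserting them in Proposition 1 and dividing by $t_j$ shows that the objective of (9) is nonnegative at $(d,v)$. Also by Lemma 1, for small $p$ and $v'$ the relation $p\in Bv'+N_K(v')$ is equivalent to $\hat y+v'=\sigma(p)$. This gives SRC for (9).

(b) Here we use the argument of the source paper. We have $v=g(Ad)$, so $s(\hat x+t_jd_j)=\hat y+t_jv+o(t_j)$. Local optimality of $(\hat x,\hat y)$ again makes the objective of (9) nonnegative at $(d,v)$. Since $K$ is polyhedral, the graph of $N_K$ is a finite union of convex polyhedra, and hence so is the graph of $g$. Thus $g$ is affine on each of finitely many convex polyhedra covering $\mathbb R^m$. It is therefore Lipschitz, which gives SRC for (9). ∎

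In case (b), the matrix $Z$ in (8) cannot in general be replaced by $B$.

**EXAMPLE 1** *Let $\Gamma$ be the unit disc, $\omega=\mathbb R^2$, $F(x,y)=y-x$ and $f(x,y)=x_1y_2-x_2y_1$. The objective vanishes on the feasible set, so $\hat x=(2,0)$, $\hat y=(1,0)$ is a solution. Assumption (b) holds with $K=\{0\}\times\mathbb R$, $s(x)=x/\|x\|$ and $Z=2\,Id$, and $N_{\operatorname{Gph}N_K}(0,0)=K^\perp\times K$. Conditions (8) give $\hat b=(0,1)$ and $\hat u=0$. With $B=Id$ in place of $Z$, they would force $\hat u=(0,-1)\notin K^\perp$.*

## Conclusion

For smooth MPECs with a strongly regular polyhedral variational inequality and no state constraints, the conditions of Outrata and Červinka follow from a quadratic penalty, one Newton step and the reduction lemma. Strong regularity is used once, to take that step. Beyond the definitions, the proof needs only compactness, the mean value inequality and the finite generation of polyhedral cones.
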